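# Preconditioned Alternating Projection Algorithms with a Dynamic EM-Preconditioner: Convergence for Small or Safeguarded Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preconditioned alternating projection algorithm (PAPA) of Krol, Li, Shen and Xu for emission tomography is known to converge for a fixed preconditioner. Its fast version uses the EM-preconditioner, which changes with the iterate and becomes singular where the image vanishes. We analyze this version without freezing the preconditioner or bounding it from below. The setting is the Poisson model with positive background and a nonnegative, positively homogeneous convex penalty, such as total variation (TV). The dual step and the number of inner iterations are fixed.

We first prove convergence to a solution from every positive initial image when the primal step is below a problem-dependent threshold. For arbitrary initial steps, we show that an explicit step-halving safeguard acts finitely often and yields convergence. Under explicit step conditions that involve no Lipschitz constant, a variant of the safeguard returns permanently to the prescribed step. In each case an averaged iterate has objective error $O(1/K)$ after $K$ iterations. Finally, for every choice of constant steps we construct a problem, with a penalty other than TV, on which the unsafeguarded algorithm cycles although the conditions of the fixed-preconditioner theorem hold along the whole orbit.

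## 1 Introduction

Emission computed tomography (ECT) recovers a tracer distribution $f$ from photon counts $g$. The counts are modeled as Poisson variables with mean $Af+\gamma$, where $A$ is the system matrix and $\gamma$ is the background. Maximum *a posteriori* estimation with a penalty $\lambda\varphi(Bf)$, such as TV, leads to a nonsmooth convex problem on the nonnegative orthant.

Krol, Li, Shen and Xu [13] solve this problem by PAPA, which contains the alternating extragradient method [4] as a special case. PAPA has a primal step $\tau$, a dual step $\eta$, a number $r$ of inner iterations and a diagonal preconditioner $S$. In their notation, $\tau=\beta/\lambda$ and $\eta=\lambda\mu$. Their main result [13, Theorem 4.7] gives convergence for fixed $S$, $r=1$ and scalar $\gamma>0$ when

$$
\frac{\tau\|g\|_\infty\|A\|^2\|S\|}{\gamma^2}<\frac12,\qquad \tau\eta\|B\|^2\|S\|<\frac12. \tag{1}
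$$

The acceleration they report comes from the expectation-maximization (EM) preconditioner $S^{(k)}=\operatorname{diag}(f^{(k)}/A^\top1)$ of their Algorithm 2. The theorem does not cover that algorithm, so they propose freezing $S^{(k)}$ after finitely many steps.

For a fixed metric, Chen, Huang and Zhang [6] enlarged the range (1). Larger steps, ergodic rates and inner loops for related schemes are studied in [14], [8] and [5], respectively. Variable metric splitting theorems assume that $S^{(k)}$ is uniformly positive definite and that $(1+\zeta_k)S^{(k+1)}\succeq S^{(k)}$ with $\sum\zeta_k<\infty$; see [7], [1, Theorem 2] and [18, Theorem 2.2]. For the EM-preconditioner, both assumptions fail as soon as the limit image has a zero voxel. The methods in [3, 16, 17] use iterate-dependent scalings, but each iteration requires a denoising problem to be solved exactly or to a controlled accuracy. To our knowledge, no convergence theorem covers PAPA with the unfrozen EM-preconditioner.

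We prove such theorems for the model of [13], with $\eta$ and $r$ fixed during a run. They hold for a class of iterate-dependent preconditioners. For the EM-preconditioner and any positive initial image, the results are as follows.

1. PAPA with constant steps converges if $\tau$ is below a threshold that depends on the problem, $\eta$ and $r$, but not on the initial point (Theorem 4.8).
2. With a step-halving safeguard, PAPA converges for all initial $\tau$ and all $\eta$ and $r$. Under local stability conditions, the safeguard can be arranged so that all but finitely many iterations use the prescribed $\tau$ (Theorem 4.9). Corollary 5.1 gives explicit sufficient conditions, in which the bound on $\tau$ replacing the first inequality of (1) involves neither $g$ nor $\gamma$.
3. For general $B$, no choice of constant steps works for all problems. In particular, [13, Theorem 4.7] becomes false if $S$ is replaced by $S^{(k)}$, however much the constants in (1) are reduced (Theorem 6.1).

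Several ingredients are borrowed. The one-step computation in a frozen metric follows [4, 6, 13]. The Kullback–Leibler divergence is the classical Lyapunov function for EM and other multiplicative methods [10, 19], and the passage from a metric to a Bregman distance is standard for Hessian gradient flows [2]. We also use the usual quasi-Fejér and small-step subgradient arguments. Reducing a step according to accumulated squared quantities is in the spirit of AdaGrad [9].

Section 2 states the model and Section 3 the algorithms. Section 4 contains the convergence analysis, which Section 5 specializes to the EM-preconditioner and TV. Section 6 constructs the periodic example, and Section 7 lists what remains open.

## 2 The Maximum *a Posteriori* Model and Its Saddle Points

Products, quotients, logarithms and the positive part $[\cdot]_+$ of vectors are taken componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

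We keep the assumptions of [13]. The matrix $A\in\mathbb R^{m\times d}$ is nonnegative and has no zero column, $g\in\mathbb R^m_+$, the vector $\gamma\in\mathbb R^m$ is positive, $\lambda>0$ and $B\in\mathbb R^{n\times d}$. The function $\varphi:\mathbb R^n\to[0,\infty)$ is convex and positively homogeneous. With $s:=A^\top1>0$, the problem is

$$
\min_{f\in\mathbb R^d_+}\Phi(f),\qquad \Phi(f):=F(f)+\lambda\varphi(Bf),\qquad F(f):=\langle s,f\rangle-\langle g,\ln(Af+\gamma)\rangle. \tag{2}
$$

Put $N(f):=1+\|f\|_1$. The lower limit of $\Phi(f)/N(f)$ at infinity is at least $\min_j s_j>0$. Hence the set $X$ of minimizers is nonempty and compact. We write $\Phi_\star$ for the minimum.

The set $Y:=\lambda\partial\varphi(0)$ is compact and convex, contains $0$, and satisfies $\lambda\varphi(x)=\max_{y\in Y}\langle x,y\rangle$. Let $d_Y$ be its diameter and $P_Y$ the projection onto it. On $\mathbb R^d_+\times Y$ define

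$$
H(f,y):=F(f)+\langle Bf,y\rangle,\qquad v(f,y):=\nabla_fH(f,y)=s-A^\top\frac{g}{Af+\gamma}+B^\top y.
$$

Since $\gamma>0$, the Hessian $\nabla^2F(f)=A^\top\operatorname{diag}(g/(Af+\gamma)^2)A$ is bounded and positive semidefinite. Moreover, for some $M>0$,

$$
\|v(f,y)\|_\infty\le M,\qquad \langle f,\nabla F(f)\rangle\ge\langle s,f\rangle-\|g\|_1. \tag{3}
$$

A pair $(f,y)\in\mathbb R^d_+\times Y$ is a *saddle point* if

$$
v(f,y)\ge0,\qquad \langle f,v(f,y)\rangle=0,\qquad \langle Bf,y\rangle=\lambda\varphi(Bf). \tag{4}
$$

By Fermat's rule, $f\in X$ if and only if (4) holds for some $y\in Y$. The saddle points are the zeros of the continuous nonnegative function

$$
\Gamma(f,y):=\|[-v(f,y)]_+\|+|\langle f,v(f,y)\rangle|+\lambda\varphi(Bf)-\langle Bf,y\rangle.
$$

Since $\varphi\ge0$, we have $\langle f,\nabla F(f)\rangle\le\Gamma(f,y)$. Thus (3) gives

$$
\langle s,f\rangle\le\|g\|_1+\Gamma(f,y). \tag{5}
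$$

## 3 Dynamic Preconditioners and Algorithms

Throughout the paper the preconditioner has the form $S(f):=\operatorname{diag}(\chi_j(f_j))$. We assume that each $\chi_j:[0,\infty)\to[0,\infty)$ is nondecreasing, is Lipschitz continuous with constant $\ell_j$, and satisfies $\chi_j(t)\ge c_0\min\{t,1\}$ for some $c_0>0$. Let $\ell:=\max_j\ell_j$.

This class contains fixed preconditioners and the EM-preconditioner $\chi_j(t)=t/s_j$. It also contains thresholded and shifted versions of the latter, of the kind used in [15] and [11].

We call $f\in\mathbb R^d_+$ *regular* if $S(f)$ is invertible. For the EM-preconditioner this means that $f$ is positive. For regular $f$ we set $\langle x,x'\rangle_f:=\langle S(f)^{-1}x,x'\rangle$ and denote the induced norm by $\|\cdot\|_f$.

Let $Q_h(y):=P_Y(y+\eta Bh)$. One PAPA step from $(f,y)\in\mathbb R^d_+\times Y$ is

$$
h=[f-\tau S(f)v(f,y)]_+,\qquad y^+=Q_h^r(y),\qquad f^+=[f-\tau S(f)v(f,y^+)]_+. \tag{6}
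$$

With the EM-preconditioner and the substitution $y=\lambda\mu b$, this is Algorithm 2 of [13]. The following bounds are immediate from (6) and the properties of $\chi_j$:

$$
\max\{|h_j-f_j|,\ |f_j^+-f_j|\}\le\tau M\chi_j(f_j), \tag{7}
$$

$$
|f_j^+-h_j|\le\tau\chi_j(f_j)\,|(B^\top(y^+-y))_j|, \tag{8}
$$

$$
\chi_j(f_j^+)\ge\big(1-\tau\ell_j[v_j(f,y^+)]_+\big)\chi_j(f_j). \tag{9}
$$

In particular, a step with $\tau\ell M\le1/2$ preserves regularity.

For regular $f$, the *residual* of the step is

$$
R:=\|f^+-f\|_f^2+\nu\|y^+-y\|^2,\qquad \nu:=\frac{\tau}{r\eta}. \tag{10}
$$

Along a run, $h^{(k)},\tau_k,\nu_k$ and $R_k$ refer to the step from $(f^{(k)},y^{(k)})$. The safeguard below halves $\tau$ whenever the residuals exhaust a budget $E$.

**Algorithm 1 (Safeguarded PAPA)**

> *Parameters:* $\bar\tau,\eta,E>0$, an integer $r\ge1$, and $\mathrm{tol}\ge0$.
>
> *Initialization:* a regular $f^{(0)}$, $y^{(0)}\in Y$, $\tau\leftarrow\bar\tau$, $\Sigma\leftarrow0$.
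>
> For $k=0,1,\dots$:
>
> *Step 1 (restoration).* If $\tau<\bar\tau$ and $\Gamma(f^{(k)},y^{(k)})<\mathrm{tol}$, set $\tau\leftarrow\bar\tau$, $\Sigma\leftarrow0$ and $\mathrm{tol}\leftarrow\mathrm{tol}/2$.
>
> *Step 2.* Compute $(f^{(k+1)},y^{(k+1)})$ by (6). While $f^{(k+1)}$ is not regular, halve $\tau$ and recompute.
>
> *Step 3.* Set $\Sigma\leftarrow\Sigma+R_k$. If $\Sigma>E$, halve $\tau$ and set $\Sigma\leftarrow0$.

The loop in Step 2 terminates by (9). Step 1 is inactive when $\mathrm{tol}=0$. All tests and recomputations reuse $\nabla F(f^{(k)})$, so the safeguard needs no additional products with $A$ or $A^\top$.

## 4 Convergence Analysis

We first derive a one-step estimate. We then show that summable residuals force convergence, and finally we establish their summability. Unless stated otherwise, $C$ denotes positive constants depending only on the model and on $S(\cdot)$.

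For $a\in\mathbb R^d_+$ and regular $f$, define

$$
D(a,f):=2\sum_j\int_{a_j}^{f_j}\frac{t-a_j}{\chi_j(t)}\,dt\ \ge0.
$$

The integrals are finite. For $a_j=0$ this follows from $t/\chi_j(t)\le\max\{1,t\}/c_0$. For the EM-preconditioner, $D$ is a weighted Kullback–Leibler divergence.

**Lemma 4.1.** *Let $a\in\mathbb R^d_+$. For regular $f$, we have $D(a,f)\to0$ if and only if $f\to a$. If $f$ and $f^+$ are regular and $u_j:=\min\{f_j,f_j^+\}$, then*

$$
\mathcal E:=D(a,f^+)-D(a,f)-\|f^+-a\|_f^2+\|f-a\|_f^2\le\Delta\|f^+-f\|_f^2,\qquad \Delta:=\ell\max_j\frac{[a_j-u_j]_+}{\chi_j(u_j)}.
$$

*Moreover, $\Delta\to0$ as $f,f^+\to a$. If $f^+$ is given by (6) and $\tau\ell M\le1/2$, then $\mathcal E\le2\ell M^2\|a\|_1\tau^2$.*

*Proof.* The $j$-th term of $D(a,f)$ tends to zero as $f_j\to a_j$ and increases strictly as $f_j$ moves away from $a_j$. This proves the first claim.

Let $I_j$ be the interval between $f_j$ and $f_j^+$. Since $\chi_j$ is nondecreasing, the $j$-th term of $\mathcal E$ equals

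$$
2\int_{I_j}(a_j-t)\left|\frac1{\chi_j(t)}-\frac1{\chi_j(f_j)}\right|dt.
$$

The absolute value is at most $\ell|t-f_j|/(\chi_j(u_j)\chi_j(f_j))$. Hence this term is at most

$$
\frac{\ell[a_j-u_j]_+}{\chi_j(u_j)}\cdot\frac{(f_j^+-f_j)^2}{\chi_j(f_j)},
$$

which gives the first bound on $\mathcal E$. The first factor vanishes if $a_j=0$, and it tends to zero as $u_j\to a_j$ if $a_j>0$. Thus $\Delta\to0$. For the last claim, use (7) and the inequality $\chi_j(u_j)\ge\chi_j(f_j)/2$ from (9). ∎

Thus the voxels where $a$ vanishes contribute no positive error, even though the metric may degenerate there.

The inner iteration enters through the number

$$
\omega_r:=\sum_{i=1}^r\frac1{2i-1}\ge1.
$$

**Lemma 4.2.** *For every $z\in Y$, the step (6) satisfies*

$$
\|y^+-z\|^2\le\|y-z\|^2+2r\eta\langle Bh,y^+-z\rangle-\omega_r^{-1}\|y^+-y\|^2. \tag{11}
$$

*Proof.* Let $y^i:=Q_h^i(y)$, $\delta^i:=y^i-y^{i-1}$ and $x:=\eta Bh$. The projection property gives $\langle\delta^i-x,y^i-z\rangle\le0$ for all $z\in Y$. Therefore

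$$
\|y^i-z\|^2\le\|y^{i-1}-z\|^2-\|\delta^i\|^2+2\langle x,y^i-z\rangle.
$$

The choice $z=y^{i-1}$ also gives $\langle x,\delta^i\rangle\ge\|\delta^i\|^2$. Consequently,

$$
\sum_{i=1}^r\langle x,y^i-z\rangle=r\langle x,y^+-z\rangle-\sum_{i=1}^r(i-1)\langle x,\delta^i\rangle\le r\langle x,y^+-z\rangle-\sum_{i=1}^r(i-1)\|\delta^i\|^2.
$$

Summation over $i$ yields (11) with last term $-\sum_i(2i-1)\|\delta^i\|^2$. By the Cauchy–Schwarz inequality, $\|y^+-y\|^2\le\omega_r\sum_i(2i-1)\|\delta^i\|^2$. ∎

Given a reference pair $(a,z)\in\mathbb R^d_+\times Y$, put

$$
V(f,y):=D(a,f)+\nu\|y-z\|^2.
$$

Along a run we write $V_k:=D(a,f^{(k)})+\nu_k\|y^{(k)}-z\|^2$. With $W:=\int_0^1\nabla^2F(a+t(f-a))\,dt$, we also define the continuous functions

$$
L(a,f):=\|S(f)^{1/2}WS(f)^{1/2}\|,\qquad \theta(f):=r\omega_r\tau\eta\,\|BS(f)^{1/2}\|^2.
$$

**Lemma 4.3.** *If $f$ and $f^+$ in (6) are regular, then*

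$$
\begin{aligned}
V(f^+,y^+)\le{}&V(f,y)-2\tau G-\|h-f\|_f^2-\|f^+-h\|_f^2-\frac{\nu}{\omega_r}\|y^+-y\|^2\\
&+2\tau\langle B(f^+-h),y-y^+\rangle+\mathcal E,
\end{aligned}\tag{12}
$$

*where $G:=\langle\nabla F(f),h-a\rangle+\langle Bh,z\rangle-\langle Ba,y^+\rangle$. Furthermore:*

*(i) $G\ge H(f,z)-\Phi(a)-M\|h-f\|_1$.*

*(ii) $G\ge H(h,z)-\Phi(a)-C\|h-f\|^2$.*

*(iii) If $\langle Ba,z\rangle=\lambda\varphi(Ba)$, then $G\ge\langle v(a,z),h-a\rangle-\frac14L(a,f)\|h-f\|_f^2$.*

*Proof.* Write $v:=v(f,y)$ and $v^+:=v(f,y^+)$. Since $S(f)$ is diagonal, $[\cdot]_+$ is also the projection onto $\mathbb R^d_+$ in the norm $\|\cdot\|_f$. Hence

$$
\langle f^+-f,f^+-a\rangle_f\le\tau\langle v^+,a-f^+\rangle,\qquad \langle h-f,h-f^+\rangle_f\le\tau\langle v,f^+-h\rangle. \tag{13}
$$

Double both inequalities, expand the left sides into squares and add. This gives

$$
\|f^+-a\|_f^2-\|f-a\|_f^2\le-\|h-f\|_f^2-\|f^+-h\|_f^2+2\tau\langle v^+,a-h\rangle+2\tau\langle v-v^+,f^+-h\rangle.
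$$

Here $v-v^+=B^\top(y-y^+)$ and $\langle v^+,a-h\rangle+\langle Bh,y^+-z\rangle=-G$. Adding $\nu$ times (11) therefore proves (12).

Convexity of $F$ and $\langle Ba,y^+\rangle\le\lambda\varphi(Ba)$ give

$$
G\ge H(f,z)+\langle v(f,z),h-f\rangle-\Phi(a).
$$

Item (i) follows from (3), and item (ii) from the boundedness of $\nabla^2F$. Under the hypothesis of (iii), we have $\langle Ba,y^+\rangle\le\langle Ba,z\rangle$, so

$$
G\ge\langle v(a,z),h-a\rangle+\langle W(f-a),h-a\rangle.
$$

Since $W$ is symmetric and positive semidefinite, polarization bounds the last term below by $-\frac14\langle W(h-f),h-f\rangle$. This proves (iii). ∎

**Lemma 4.4.** *Let $(a,z)$ be a saddle point, let $f$ and $f^+$ in (6) be regular, and let $0<\rho<1$. If*

$$
\tau L(a,f)\le2(1-\rho),\qquad \theta(f)\le(1-\rho)^2,\qquad \Delta\le\rho/4,
$$

*then $V(f^+,y^+)\le V(f,y)-\dfrac{\rho}{4\omega_r}R$.*

*Proof.* By (4) and Lemma 4.3(iii), $-2\tau G\le(1-\rho)\|h-f\|_f^2$. The inner product term in (12) is at most

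$$
2\sqrt{\theta(f)}\,\|f^+-h\|_f\sqrt{\nu/\omega_r}\,\|y^+-y\|\le(1-\rho)\Big(\|f^+-h\|_f^2+\frac\nu{\omega_r}\|y^+-y\|^2\Big).
$$

Now use $\|h-f\|_f^2+\|f^+-h\|_f^2\ge\frac12\|f^+-f\|_f^2$ and Lemma 4.1. ∎

The next result imposes no restriction on the size of the steps. Its main difficulty is that (6) can have fixed points on the boundary that are not saddle points.

**Proposition 4.5.** *Suppose that a run of (6) with constant $\tau$ has regular iterates and $\sum_kR_k<\infty$. Then $(f^{(k)},y^{(k)})$ converges to a saddle point, and*

$$
\Phi\Big(\frac1K\sum_{k=0}^{K-1}h^{(k)}\Big)-\Phi_\star=O(1/K), \tag{14}
$$

*with a constant depending on the run.*

*Proof.* In this proof $C$ may depend on the parameters and the run, but not on $k$. We omit $k$ when considering a single step.

*Boundedness.* The assumptions on $\chi_j$ give $\|f\|_f\le CN(f)$ and $\|S(f)\|\le CN(f)$. By (8) and (10),

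$$
\|f^+-f\|+\|f^+-h\|\le CN(f)\sqrt R.
$$

The first inequality in (13), with $a=0$, gives

$$
\tau\langle v^+,f^+\rangle\le\langle f-f^+,f\rangle_f\le CN(f)\sqrt R.
$$

On the other hand, (11) with $z=0$ gives $\langle Bh,y^+\rangle\ge-C$. Together with (3), this yields

$$
\langle v^+,f^+\rangle\ge\langle\nabla F(f),f\rangle+\langle Bh,y^+\rangle-CN(f)\sqrt R\ge\langle s,f\rangle-C-CN(f)\sqrt R.
$$

Thus $\langle s,f^{(k)}\rangle\le C+CN(f^{(k)})\sqrt{R_k}$. Since $R_k\to0$, the sequence is bounded. It now follows from (8) and (10) that

$$
\|h-f\|_f^2+\|f^+-h\|_f^2+\|y^+-y\|^2\le CR, \tag{15}
$$

and the same bound holds with Euclidean norms.

*Cluster points.* Let $(a,z)$ be a cluster point and $\bar v:=v(a,z)$. Apply (11) with an arbitrary $z'\in Y$ and pass to the limit along the subsequence, using (15). We obtain $\langle Ba,z-z'\rangle\ge0$, so $\langle Ba,z\rangle=\lambda\varphi(Ba)$. The first equation of (6) gives $a=[a-\tau S(a)\bar v]_+$ in the limit. Hence $\bar v_j=0$ whenever $a_j>0$. In particular, $a_j=0$ on the set $J:=\{j:\bar v_j<0\}$.

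*Convergence.* Take $(a,z)$ as the reference pair. Since $f^{(k+1)}-f^{(k)}\to0$, there is a neighborhood $\mathcal O$ of $(a,z)$ with the following property. For all large $k$ with $(f^{(k)},y^{(k)})\in\mathcal O$, the step has $\Delta\le1$ and $v_j(f,y)\le\bar v_j/2$ for $j\in J$. For such a step and $j\in J$,

$$
h_j=f_j+\tau\chi_j(f_j)|v_j(f,y)|\le C\chi_j(f_j),\qquad \frac{(h_j-f_j)^2}{\chi_j(f_j)}\ge\frac{\tau^2\bar v_j^2}{4}\chi_j(f_j).
$$

The first bound uses $\chi_j(t)\ge c_0\min\{t,1\}$ and the boundedness of the iterates. By (15), $h_j\le CR$ for $j\in J$. Therefore

$$
\langle\bar v,h-a\rangle=\langle\bar v,h\rangle\ge-CR.
$$

Lemma 4.3(iii), (12) and (15) now give $V_{k+1}\le V_k+CR_k$ for these $k$.

Let $\varepsilon>0$ be so small that $V<\varepsilon$ implies membership in $\mathcal O$, which is possible by Lemma 4.1. Choose a large $p$ with $V_p<\varepsilon/2$ and $C\sum_{k\ge p}R_k<\varepsilon/2$. By induction, $V_k<\varepsilon$ for all $k\ge p$. Since $\varepsilon$ can be arbitrarily small, the whole sequence converges to $(a,z)$.

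*Optimality.* Suppose that $j\in J$. For large $k$ we have $v_j(f^{(k)},y^{(k+1)})<0$, so regularity implies $f_j^{(k+1)}>f_j^{(k)}\ge0$. This contradicts $f_j^{(k)}\to a_j=0$. Hence $J$ is empty and (4) holds.

*Rate.* Keep $a$ and let $z\in Y$ be arbitrary. The numbers $\Delta$ tend to zero along the run, so they are bounded. Lemma 4.3(ii), (12) and (15) give

$$
V_{k+1}\le V_k-2\tau\big(H(h^{(k)},z)-\Phi_\star\big)+CR_k,
$$

with $C$ independent of $z$. Hence $\sum_{k<K}(H(h^{(k)},z)-\Phi_\star)\le C$. Divide by $K$, use the convexity of $H(\cdot,z)$, and maximize over $z\in Y$ to obtain (14). ∎

We next prove that small steps have summable residuals from every regular starting point. Uniqueness of the minimizer is not required.

**Proposition 4.6.** *Let $\Lambda>\max_{a\in X}\|BS(a)^{1/2}\|^2$. There is $\varepsilon_0>0$, depending only on the model, $S(\cdot)$ and $\Lambda$, with the following property. If the steps $\tau_k>0$ are nonincreasing and*

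$$
\tau_0\le\varepsilon_0\min\{1,r\eta\},\qquad r\omega_r\tau_0\eta\Lambda\le1, \tag{16}
$$

*then every run of (6) from a regular $f^{(0)}$ and $y^{(0)}\in Y$ has regular iterates and $\sum_kR_k<\infty$.*

*Proof.* We require $\varepsilon_0\ell M\le1/2$, which preserves regularity. The numbers $\nu_k$ are nonincreasing and at most $\varepsilon_0$. By (7),

$$
\|h-f\|_1+\|f^+-f\|_1\le C\tau N(f),\qquad N(f^+)\le(1+C\tau)N(f). \tag{17}
$$

If $\sum\tau_k<\infty$, the iterates are bounded, and $R_k\le C\tau_k^2N(f^{(k)})+\tau_kd_Y^2/(r\eta)$ is summable. Assume from now on that $\sum\tau_k=\infty$.

*A neighborhood of $X$ that traps the run.* Choose $\rho\in(0,1/2]$ such that $\|BS(a)^{1/2}\|^2<(1-\rho)^2\Lambda$ on $X$. By Lemma 4.1, for each $a\in X$ we can choose successively:

- $\delta_a>0$ such that $\|BS(f)^{1/2}\|^2\le(1-\rho)^2\Lambda$ and $\Delta\le\rho/4$ for all regular $f,f^+$ within $2\delta_a$ of $a$;
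- $\alpha_a>0$ such that $D(a,f)<2\alpha_a$ implies $\|f-a\|<\delta_a$;
- an open ball $U_a$ centered at $a$ on whose regular points $D(a,\cdot)<\alpha_a$.

Finitely many of these balls cover $X$. Let $U$ be their union. Take $\varepsilon_0$ so small that two conditions hold for each of the finitely many centers $a$. First, $\varepsilon_0d_Y^2\le\alpha_a$. Second, $\tau\le\varepsilon_0$ and $\|f-a\|<\delta_a$ imply $\|f^+-f\|<\delta_a$ and $\tau L(a,f)\le1$.

Suppose that $f^{(p)}\in U_a$ for one of these centers. Choose $z$ so that $(a,z)$ is a saddle point. Then $V_p<2\alpha_a$, whatever the value of $y^{(p)}$. Whenever $V_k<2\alpha_a$, Lemma 4.4 applies, and $\nu_{k+1}\le\nu_k$ gives

$$
V_{k+1}\le V_k-\frac{\rho}{4\omega_r}R_k.
$$

By induction this holds for all $k\ge p$, so the residuals are summable.

*Every run enters $U$.* The function $(\Phi-\Phi_\star)/N$ is continuous and positive on the closed set $\mathbb R^d_+\setminus U$, with positive lower limit at infinity. Hence it is at least some $c_1>0$ on this set.

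Fix $a\in X$. For every $z\in Y$, we combine (12), Lemma 4.3(i), (17) and the last claim of Lemma 4.1 to get

$$
V_{k+1}\le V_k-2\tau_k\big(H(f^{(k)},z)-\Phi_\star\big)+C\tau_k^2N(f^{(k)}). \tag{18}
$$

Let $T\in(0,1/2]$ and require $\varepsilon_0\le T$. For any index $p$, there is $q>p$ such that $t:=\sum_{k=p}^{q-1}\tau_k$ lies in $[T,2T]$. For $p\le k<q$, (17) gives

$$
N(f^{(k)})\le CN(f^{(p)}),\qquad \|f^{(k)}-f^{(p)}\|_1\le CTN(f^{(p)}).
$$

Choose $z\in Y$ with $H(f^{(p)},z)=\Phi(f^{(p)})$. By (3), $H(f^{(k)},z)\ge\Phi(f^{(p)})-CTN(f^{(p)})$ for these $k$. Summing (18) and using $\tau_k\le T$ yields

$$
D(a,f^{(q)})\le D(a,f^{(p)})+\varepsilon_0d_Y^2-2t\big(\Phi(f^{(p)})-\Phi_\star\big)+C_1tTN(f^{(p)}),
$$

where $C_1$ depends only on the model and $S(\cdot)$.

Now fix $T:=\min\{1/2,c_1/C_1\}$ and require also $\varepsilon_0d_Y^2\le c_1T/2$. If $f^{(p)}\notin U$, then

$$
D(a,f^{(q)})\le D(a,f^{(p)})-c_1T/2.
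$$

Since $D\ge0$, this cannot be repeated indefinitely. Some iterate therefore lies in $U$. ∎

Near a saddle point, explicit conditions suffice. We call the parameters $(\tau,\eta,r)$ *stable* at a saddle point $(a,z)$ if

$$
\tau L(a,a)<2,\qquad \theta(a)<1,\qquad \tau\ell_jv_j(a,z)<1\ \text{ whenever }\chi_j(a_j)=0. \tag{19}
$$

**Proposition 4.7.** *Let the parameters be stable at a saddle point $(a,z)$, and let $E>0$. Every constant-step run of (6) that starts sufficiently near $(a,z)$, with $f^{(0)}$ regular, has regular iterates and $\sum_kR_k<E$.*

*Proof.* The map $(f,y)\mapsto(f^+,y^+)$ is continuous on $\mathbb R^d_+\times Y$ and fixes $(a,z)$. Near this point it preserves regularity. Indeed, (9) and (19) apply when $\chi_j(a_j)=0$, and continuity suffices for the other indices.

By (19) and Lemma 4.1, the hypotheses of Lemma 4.4 hold near $(a,z)$ with a fixed $\rho>0$. They therefore hold on $\{V<\alpha\}$ for some $\alpha\in(0,\rho E/(4\omega_r))$. This set contains all pairs sufficiently near $(a,z)$ with $f$ regular. Lemma 4.4 shows that the set is invariant, and that a run starting in it has $\sum_kR_k\le4\omega_r\alpha/\rho<E$. ∎

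We can now state the two convergence theorems, under the assumptions of Sections 2 and 3.

**Theorem 4.8.** *Let $\Lambda$ and $\varepsilon_0$ be as in Proposition 4.6, and let the constant parameters satisfy*

$$
0<\tau\le\varepsilon_0\min\{1,r\eta\},\qquad r\omega_r\tau\eta\Lambda\le1.
$$

*Then, from every regular $f^{(0)}$ and every $y^{(0)}\in Y$, the iteration (6) converges to a saddle point. In particular, $f^{(k)}$ converges to a solution of (2). The rate (14) holds.*

*Proof.* Combine Propositions 4.6 and 4.5. ∎

**Theorem 4.9.** *Run Algorithm 1 with any $\bar\tau,\eta,E>0$, any $r\ge1$, any regular $f^{(0)}$ and any $y^{(0)}\in Y$.*

*(i) If $\mathrm{tol}=0$, the step is halved only finitely often, the iterates converge to a saddle point, and (14) holds.*

*(ii) If $\mathrm{tol}>0$ and $(\bar\tau,\eta,r)$ is stable at every saddle point, the same conclusions hold, and $\tau_k=\bar\tau$ for all sufficiently large $k$.*

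*Proof.* (i) Suppose that there are infinitely many halvings. Then $\tau_k$ is nonincreasing and tends to zero, so Proposition 4.6 applies to a tail of the run. Thus $\sum_kR_k<\infty$, and Step 3 halves at most $\sum_kR_k/E$ times. Step 2 does not halve once $\tau\ell M\le1/2$. This is a contradiction.

After the last halving, the step is constant and the residuals have sum at most $E$. Proposition 4.5 applies to this tail. By convexity of $\Phi$, the finitely many earlier terms affect only the constant in (14).

(ii) Suppose that there are infinitely many restorations. At the iterates where they occur, $\Gamma$ tends to zero. By (5), a subsequence of these iterates converges to a saddle point. Proposition 4.7 therefore applies to the run starting at one of them. From that point on no halving occurs, and hence no further restoration occurs. This is a contradiction.

After the last restoration, or from the start if there is none, the run coincides with a run of type (i). It converges to a saddle point and satisfies (14). In particular, $\Gamma\to0$ while $\mathrm{tol}$ stays fixed and positive. A halving during this part of the run would eventually trigger another restoration. Hence there is none, and the step remains $\bar\tau$. ∎

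The same estimates contain the fixed-preconditioner theorem. If $S$ is constant, then $\ell=\Delta=0$, and Lemma 4.4 applies at every point provided that

$$
\tau\|S^{1/2}A^\top\operatorname{diag}(g/\gamma^2)AS^{1/2}\|<2,\qquad r\omega_r\tau\eta\|BS^{1/2}\|^2<1.
$$

Proposition 4.5 then gives convergence without a safeguard. These conditions follow from (1) when $r=1$, in which case they correspond to the range in [6]. An initial dual vector outside $Y$ enters $Y$ after one step, so [13, Theorem 4.7] is recovered.

## 5 The EM-Preconditioner and TV-Regularized Reconstruction

For the EM-preconditioner, stability can be verified without a Lipschitz constant for $\nabla F$. The relevant quantity is the strength of the penalty relative to the sensitivity $s$:

$$
\kappa:=\max_{y\in Y}\left\|\frac{B^\top y}{s}\right\|_\infty.
$$

**Corollary 5.1.** *Let $S(f)=\operatorname{diag}(f/s)$, and suppose that*

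$$
\bar\tau(1+\kappa)<1,\qquad r\omega_r\bar\tau\eta\|B\|^2\max_{a\in X}\|a/s\|_\infty<1. \tag{20}
$$

*Then Algorithm 1 with $\mathrm{tol}>0$ converges to a saddle point from every positive $f^{(0)}$ and every $y^{(0)}\in Y$, and (14) holds. All but finitely many iterations are steps of (6) with $\tau=\bar\tau$. If every minimizer is positive, the first condition may be relaxed to $\bar\tau(1+\kappa)<2$.*

*Proof.* We verify (19) at a saddle point $(a,z)$. Put $w:=A^\top(g/(Aa+\gamma))$. For $x\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

$$
\sum_i\frac{g_i}{(Aa+\gamma)_i^2}\Big(\sum_jA_{ij}\sqrt{a_j/s_j}\,x_j\Big)^2
\le\sum_i\frac{g_i(Aa)_i}{(Aa+\gamma)_i^2}\sum_{j:\,a_j>0}\frac{A_{ij}x_j^2}{s_j}
\le\sum_{j:\,a_j>0}\frac{w_j}{s_j}x_j^2.
$$

If $a_j>0$, then $v_j(a,z)=0$, so $w_j=s_j+(B^\top z)_j\le(1+\kappa)s_j$. Thus $L(a,a)\le1+\kappa$.

The second condition in (19) follows from $\|BS(a)^{1/2}\|^2\le\|B\|^2\|a/s\|_\infty$. For the third, note that $\ell_j=1/s_j$ and $v_j(a,z)\le(1+\kappa)s_j$. This last condition is void when $a$ is positive. Theorem 4.9(ii) completes the proof. ∎

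By (5), every minimizer satisfies $\|a/s\|_\infty\le\|g\|_1/\min_js_j^2$. Hence (20) can be ensured from the data alone, although this bound is crude.

For the three-dimensional isotropic or anisotropic TV of [13], each column of $B$ has at most six nonzero entries, all equal to $\pm1$. Also, $\|y\|_\infty\le\lambda$ on $Y$. Therefore

$$
\kappa\le\frac{6\lambda}{\min_js_j},\qquad \|B\|^2\le12.
$$

When $\lambda$ is small compared with the sensitivities, the first condition in (20) admits steps close to the full EM step $\bar\tau=1$. If $6\lambda<\min_js_j$ and all minimizers are positive, its relaxed form admits $\bar\tau=1$ itself. By contrast, the bound on $\tau$ in (1) tends to zero like $\gamma^2$.

## 6 A Periodic Example

A product of factors that fluctuate around one is smaller than their mean suggests. This effect is familiar from discrete-time replicator dynamics [12]. We use it to hold the total activity below its optimal value forever.

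**Theorem 6.1.** *Fix $\tau,\eta,\lambda,\gamma,\varepsilon>0$ and $r\ge1$. For all sufficiently large $d$, there is a problem (2) with $A=(1,\dots,1)\in\mathbb R^{1\times d}$, $B\in\mathbb R^{2\times d}$, $\|B\|=1$ and $\varphi$ the Euclidean norm, such that the EM-preconditioned iteration (6) has the following properties.*

*(i) It has a periodic orbit of positive images, none of which is a minimizer.*

*(ii) Both left sides in (1), with $S=S(f^{(k)})$, are smaller than $\varepsilon$ along this orbit.*

*(iii) The parameters are stable at every saddle point.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and take indices modulo $d$. Put $\psi:=2\pi/d$, $t_j:=j\psi$ and $c:=\sqrt{2/d}$. Define

$$
Bf:=c\sum_jf_je^{\mathrm it_j}.
$$

For $d\ge3$, the matrix $BB^\top$ is the identity, and $(B^\top y)_j=c\operatorname{Re}(ye^{-\mathrm it_j})$. Here $s=1$ and $Y$ is the disc of radius $\lambda$. We construct an orbit that rotates by the angle $\psi$ at each step.

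*The profile.* Let $p\in[1,7]$ and $u:=p\psi$. All error terms below are uniform in $p$ as $d\to\infty$. Set

$$
q_j:=1+\alpha-u\cos t_j,
$$

and choose $\alpha\in(0,u)$ so that $\sum_j\ln q_j=0$. This sum is strictly increasing in $\alpha$, negative at $\alpha=0$ by strict concavity, and positive at $\alpha=u$. Thus $\alpha$ exists, is unique, and depends continuously on $p$. Expanding the logarithms gives $\alpha-\frac12(\alpha^2+u^2/2)=O(\psi^3)$, so

$$
\alpha=u^2/4+O(\psi^3).
$$

Since $\prod_jq_j=1$, there is a unique positive vector $\xi$ with $\sum_j\xi_j=1$ and

$$
\xi_j=q_j\xi_{j+1}. \tag{21}
$$

It depends continuously on $p$ and satisfies

$$
\ln(\xi_j/\xi_0)=-\sum_{l=0}^{j-1}\ln q_l=p\sin t_j+O(\psi),\qquad 0\le j<d.
$$

Write $\mathbb E[w(t)]:=\sum_j\xi_jw(t_j)$, and define

$$
I(p):=\frac{\int_0^{2\pi}\sin t\;e^{p\sin t}\,dt}{\int_0^{2\pi}e^{p\sin t}\,dt}
=p\,\frac{\int_0^{2\pi}\cos^2t\;e^{p\sin t}\,dt}{\int_0^{2\pi}e^{p\sin t}\,dt}.
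$$

The equality follows by integration by parts, and the two expressions show that $0<I(p)<1$. Comparison with Riemann sums gives

$$
\mathbb E[\sin t]=I(p)+O(\psi),\qquad \mathbb E[\cos^2t]=I(p)/p+O(\psi).
$$

By symmetry, $e^{p\sin t}$ can be replaced by $\cosh(p\sin t)$ in the second expression for $I(p)$. Hence $I(1)\ge1/(2\cosh1)>1/6$.

*The phase.* Let

$$
Z:=\sum_j\xi_jq_je^{\mathrm i(t_j-\psi/2)}.
$$

Summing (21) gives $\mathbb E[\cos(t-\psi)]=\alpha/u=u/4+O(\psi^2)$. Moreover,

$$
q_j\cos(t_j-\psi/2)=\cos(t_j-\psi)-\frac\psi2\sin t_j-u\cos^2t_j+O(\psi^2).
$$

Consequently,

$$
\operatorname{Re}Z=\psi\Big(\frac p4-\frac32I(p)\Big)+O(\psi^2),\qquad \operatorname{Im}Z=I(p)+O(\psi).
$$

The expression in parentheses is negative at $p=1$ and positive at $p=7$. For large $d$, the intermediate value theorem gives $p\in(1,7)$ with $Z=\mathrm i|Z|$. The value $|Z|$ is bounded away from zero independently of $d$. Fix this $p$.

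*The orbit.* Set

$$
\varrho:=\frac{u}{\tau c},\qquad \sigma:=\frac{2\varrho\sin(\psi/2)}{r\eta c|Z|},\qquad g:=(\sigma+\gamma)\Big(1+\frac\alpha\tau\Big).
$$

Then $\varrho=O(d^{-1/2})$, so $\varrho\le\lambda$ for large $d$. Also, $\sigma=O(1/d)$. Define

$$
f_j^{(k)}:=\sigma\xi_{j-k},\qquad y^{(k)}:=\varrho e^{\mathrm it_k}.
$$

Every component of $\nabla F(f^{(k)})$ equals $-\alpha/\tau$. Thus $1-\tau v_j(f^{(k)},y^{(l)})=q_{j-l}>0$ for all $k$ and $l$. The first equation of (6) gives $h_j^{(k)}=\sigma\xi_{j-k}q_{j-k}$, and hence

$$
r\eta Bh^{(k)}=r\eta c\sigma e^{\mathrm i(t_k+\psi/2)}Z=2\mathrm i\varrho\sin(\psi/2)e^{\mathrm i(t_k+\psi/2)}=y^{(k+1)}-y^{(k)}.
$$

The inner iterates lie on the chord from $y^{(k)}$ to $y^{(k+1)}$, so the projections onto $Y$ do not change them. The dual update therefore produces $y^{(k+1)}$. By (21), the primal update produces

$$
\sigma\xi_{j-k}q_{j-k-1}=\sigma\xi_{j-k-1}=f_j^{(k+1)}.
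$$

We have obtained an orbit of period $d$.

*Verification of (i)–(iii).* The function $F$ is minimal exactly when $\sum_jf_j=g-\gamma$, and $B$ annihilates constant vectors. Every minimizer therefore has total activity

$$
g-\gamma=\sigma+(\sigma+\gamma)\alpha/\tau>\sigma.
$$

The iterates have total activity $\sigma$, which proves (i).

Next, $\|S(f^{(k)})\|=\sigma\max_j\xi_j=O(d^{-2})$, while $\|A\|^2=d$ and $g=O(1)$. This proves (ii).

At a saddle point $(a,z)$ we have $\nabla F(a)=0$. The vector $v(a,z)=B^\top z$ is nonnegative and has zero sum, so it vanishes. Finally,

$$
L(a,a)=\frac{g-\gamma}{g}=O(1/d),\qquad \|BS(a)^{1/2}\|^2\le g-\gamma=O(1/d).
$$

Thus (19) holds for large $d$, which proves (iii). ∎

It follows that $\varepsilon_0$ in Theorem 4.8 cannot be independent of the problem, and that the safeguard cannot be omitted from Theorem 4.9(ii).

## 7 Concluding Remarks

For the model (2), the EM-preconditioner in PAPA need not be frozen or thresholded, provided that the primal step is small or safeguarded. Under (20), the safeguard with restoration changes only finitely many iterations. Theorem 6.1 shows that some problem-dependent restriction or intervention is necessary for general $B$.

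Several questions remain. The threshold $\varepsilon_0$ comes from a compactness argument, and we have no explicit bound on it, on the number of halvings, or on the constant in (14). We keep $\eta$ fixed, whereas the experiments in [13] rescale it at every iteration. The matrix $B$ in Theorem 6.1 is not a difference matrix, so we do not know whether the safeguard is needed under (20) for TV itself.
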